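# On the Stabilization of Saddle Points in Symmetrically Orthogonalized Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract—** Erdogan's stationary point analysis of the complex total range algorithm assumes a small step size and neglects the update terms attached to zero coordinates. We determine how far the resulting classification describes the algorithm, for $p$ sources with equal ranges, a constant normalized step size $\mu$, exact whitening and a data window containing the corners of the source support. The neglected terms can cancel exactly over two iterations and still hold the algorithm in an attracting cycle around a saddle point. We call such cycles locked. For an explicit family of saddles at which every output mixes $k$ sources equally, they exist at $\mu=(3+o(1))\sqrt{2k}/p$ as $p/k\to\infty$. The constant 3 is optimal for locked cycles of vanishing amplitude. For a Householder saddle mixing a fixed number $m$ of sources, and for large $p$, attracting locked cycles of vanishing amplitude exist at step sizes of order $1/p$ if and only if $m$ is even. For $\mu\le 2/(5p)$, every cycle that avoids zero coordinates is unstable, whatever its period.

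**Index Terms—** Bounded component analysis, limit cycles, saddle points, subgradient methods, symmetric orthogonalization.

## I. INTRODUCTION

Bounded sources can be separated from their mixtures by minimizing the ranges of the separator outputs. This approach was developed for independent sources by Pham [2] and by Vrins et al. [3]. Cruces [4] replaced independence with a condition on the source support, which led to Bounded Component Analysis (BCA).

In [1], Erdogan studied total range minimization for uncorrelated complex sources, using a subgradient step followed by symmetric orthogonalization. He identified three families of stationary points: perfect separators, matrices whose nonzero entries have constant magnitude in each column, and Householder reflections. Apart from a few small cases, the reflections were shown to be saddles. The analysis makes two simplifications. The step size is taken to be sufficiently small, and the update terms attached to the zero coordinates of the overall mapping are assumed to average out.

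Related landscape results cover range criteria without a unitary constraint [5], [6] and the fourth power criterion on the orthogonal group [7], [8]. Frerix and Bruna [9] study the real form of the cost in [1] and conjecture that it has spurious local minima. Saddles are generally regarded as harmless, and there are theorems supporting this view. Randomly perturbed subgradient methods with diminishing steps avoid active strict saddles [10], [11]. For a fixed semialgebraic Lipschitz cost, stability in the limit of small constant steps requires local minimality [12]. These results do not say how small a constant step must be in a given dimension.

In this article, we show that the saddles of [1] can trap the algorithm in cycles, and we locate the step size at which this begins. We assume $p$ sources with equal ranges, a constant step size $\mu$ and the ideal data window of Section II. We focus on *locked* cycles, which have period two and satisfy the averaging assumption of [1] exactly.

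- For an explicit family of constant magnitude saddles, with $k$ sources in every output, the threshold for attracting locked cycles of vanishing amplitude is $(3+o(1))\sqrt{2k}/p$. For perfect separators it is $(3+o(1))/p$.
- A Householder saddle with a fixed even number $m$ of mixed sources has an attracting locked cycle at distance $O(p^{-1/2})$ when $\mu=\tau/p$, $\tau>3(m-2)$ is fixed and $p$ is large. For odd $m$, no fixed $\tau$ gives such cycles.
- For $\mu\le2/(5p)$, every cycle that avoids zero coordinates is unstable, whether locked or not. The order $1/p$ is therefore optimal.

Stabilization by fast oscillation is classical in mechanics [13]. In optimization, the closest effects known to us are the drift caused by oscillating gradient descent [14] and the attraction of stochastic gradient descent to maxima [15]. Here the oscillation is generated by a deterministic iteration, and it can stabilize a saddle while its amplitude tends to zero. Our sign patterns are built from the Steiner frames of [16], [17].

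Section II describes the iteration and its linearization. Section III gives necessary conditions for stability, and Section IV constructs the attracting cycles. Section V concludes the article.

*Notation:* The *coordinates* of a complex matrix are the real and imaginary parts of its entries. The operator $\operatorname{sgn}$ replaces each coordinate by its sign and keeps zeros. A *complex sign* is one of the numbers $\pm1\pm i$. The all-ones vector is $\mathbf 1$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and matrix error terms refer to it unless they are called entrywise. We write
$$\mathcal I(X)=\frac{X-X^H}{2i},\qquad \mathcal L_A(X)=AX+XA^H .$$

## II. CONSTANT STEP SIZE BCA SETUP

We use the noiseless model of [1]. The $2p$ real source components are uncorrelated, have unit variance and have a box as their convex support. As in [1, Theorem 2], their ranges are equal. Whitening is exact, and the data window contains the corners of the box. An example is a window containing each vector of $p$ QPSK symbols once.

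The mapping $G$ from the sources to the outputs is then unitary. The total output range is a constant multiple of
$$J(G)=\sum_{a,b}\big(|\Re G_{ab}|+|\Im G_{ab}|\big)\ge p .$$
Equality holds at the perfect separators, which are the permutation matrices with nonzero entries replaced by elements of $\{\pm1,\pm i\}$. After the constant is absorbed into the step size, the algorithm of [1] becomes
$$F(G)=\mathcal M\big(G-\mu\operatorname{sgn}G\big), \tag{1}$$
where $\mathcal M$ returns the unitary polar factor.

We call $G$ *regular* if it has no zero coordinate and $G-\mu\operatorname{sgn}G$ is invertible. At a regular point the subgradient is unique, so (1) is the exact sample-based update. A *cycle* is a periodic orbit of regular points. It is *attracting* if the derivative of its return map has spectral radius less than one, and *unstable* if that radius exceeds one. An attracting cycle draws in an open set of initial points at a linear rate.

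For a unitary $G_0$, put
$$S_0=\operatorname{sgn}G_0,\qquad M=G_0^HS_0 .$$
The stationarity condition of [1] is that $M$ is Hermitian. We denote its smallest and largest eigenvalues by $\lambda$ and $\Lambda$.

*Definition:* A cycle $(G_+,G_-)$ of period two is *$\epsilon$-locked* to $G_0$ if
$$\|G_\pm-G_0\|\le\epsilon,\qquad \operatorname{sgn}G_++\operatorname{sgn}G_-=2S_0 . \tag{2}$$

The second condition says that $\operatorname{sgn}G_\pm=S_0\pm E$. The coordinates of $E$ are $\pm1$ where those of $G_0$ vanish, and are zero elsewhere. We call any such $E$ a *complementary pattern* for $G_0$. The terms $\pm E$ are the ones that [1] assumes to average out.

Finally, we measure the effective number of sources per output by
$$N(G)=p\Big/\sum_{a,b}|G_{ab}|^4 .$$
It equals $k$ when every output mixes $k$ sources with equal power.

Tangent vectors at $G$ are written as $G\Omega$ with $\Omega$ skew-Hermitian, and are measured in the Frobenius norm.

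*Lemma 1:* Let $G-Z=G'P$, where $G,G'$ are unitary and $P\succ0$. Put $Q=G'^HG$. For fixed $Z$, the derivative of $G\mapsto\mathcal M(G-Z)$ is $\mathcal L_P^{-1}\mathcal L_Q$.

*Proof:* Differentiation gives $Q\Omega=\Omega'P+\dot P$ with $\dot P$ Hermitian. Subtracting the adjoint gives $\mathcal L_Q\Omega=\mathcal L_P\Omega'$. ∎

The complexification of the skew-Hermitian matrices is $\mathbb C^{p\times p}$, so we may compute spectra and norms of these operators on that space. If $A$ is normal with orthonormal eigenvectors $u_a$ and eigenvalues $\alpha_a$, then $\mathcal L_A$ has orthonormal eigenvectors $u_au_b^H$ and eigenvalues $\alpha_a+\bar\alpha_b$. The adjoint of $\mathcal L_A$ is $\mathcal L_{A^H}$.

## III. NECESSARY CONDITIONS FOR THE STABILITY OF CYCLES

We begin with two restrictions that do not assume locking.

*Theorem 1:*

(a) If $\mu\le2/(5p)$, then $|\det DF|\ge\exp(\mu p^2/10)$ at every regular point. Hence every cycle is unstable.

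(b) For any $\mu>0$, a cycle of period two that is not unstable satisfies
$$J(G_+)+J(G_-)\le4\mu p^2 . \tag{3}$$
At least one of its points has $N(G)\le4\mu^2p^2$.

*Proof:* (a) Put $t=\mu p$ and $S=\operatorname{sgn}G$, so that $\|\mu S\|_F^2=2t^2<1$. Apply Lemma 1 with $Z=\mu S$, and let $e^{i\phi_a}$ be the eigenvalues of $Q$.

The Hermitian part of $Q^HP=I-\mu G^HS$ is positive definite. Testing it on the eigenvectors of $Q$ gives $\cos\phi_a>0$. Moreover, $\mathcal I(Q)=\mu\mathcal I(G'^HS)$, so $\sum_a\sin^2\phi_a\le2t^2$. It follows that
$$\prod_{a,b}\frac{|e^{i\phi_a}+e^{-i\phi_b}|}{2}\ge\prod_{a,b}\sqrt{\cos\phi_a\cos\phi_b}\ge(1-2t^2)^{p/2}.$$
For the eigenvalues $s_a$ of $P$, we have
$$\sum_{a,b}\log\frac{s_a+s_b}{2}\le p(\operatorname{tr}P-p)\le\frac p2\big(\|P\|_F^2-p\big)=p\big(t^2-\mu J(G)\big)\le p(t^2-t).$$
Therefore
$$\log|\det DF|\ge pt\Big(1-t+\frac{\log(1-2t^2)}{2t}\Big).$$
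The expression in parentheses decreases in $t$ and exceeds $0.1$ at $t=0.4$.

(b) Put $S_\pm=\operatorname{sgn}G_\pm$ and write
$$G_\pm-\mu S_\pm=G_\mp P_\pm,\qquad Q=G_-^HG_+=e^{2i\Theta}. \tag{4}$$
Here $P_\pm\succ0$, and $\Theta$ is Hermitian with eigenvalues $\theta_a\in(-\pi/2,\pi/2]$ and orthonormal eigenvectors $u_a$. Define
$$\sigma_a=\tfrac12u_a^H(P_++P_-)u_a .$$

The derivative of the return map is $\mathcal L_{P_-}^{-1}\mathcal L_{Q^H}\mathcal L_{P_+}^{-1}\mathcal L_Q$. It is similar to $\mathcal T^H\mathcal T$, where $\mathcal T=\mathcal L_{P_+}^{-1/2}\mathcal L_Q\mathcal L_{P_-}^{-1/2}$. Thus $\|\mathcal T\|\le1$, and every matrix $X$ satisfies
$$|\langle X,\mathcal L_QX\rangle|\le\tfrac12\langle X,(\mathcal L_{P_+}+\mathcal L_{P_-})X\rangle .$$
The choice $X=u_au_b^H$ gives
$$|\cos(\theta_a+\theta_b)|\le\tfrac12(\sigma_a+\sigma_b)\quad\text{for all }a,b. \tag{5}$$

By (4), both $Q-P_+$ and $Q^H-P_-$ have squared Frobenius norm $2\mu^2p^2$. We keep only their diagonal entries in the basis $u_a$ and average. Convexity and the case $a=b$ of (5) yield
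$$2\mu^2p^2\ge\sum_a\big(1-2\sigma_a\cos2\theta_a+\sigma_a^2\big)\ge\sum_a\big(1-\sigma_a\cos2\theta_a\big).$$
Since $J(G_\pm)=\Re\operatorname{tr}(G_\pm^HS_\pm)$, the last sum equals $\mu(J(G_+)+J(G_-))/2$. This proves (3). Hölder's inequality gives $p^3\le J(G)^2\sum|G_{ab}|^4$, which proves the last claim. ∎

For locked cycles, (5) gives a bound whose constant will turn out to be exact.

*Theorem 2:* Let $G_0$ be stationary with $M\succ0$, and let $\epsilon\le1/4$. If a cycle that is $\epsilon$-locked to $G_0$ is not unstable, then
$$\mu p\ge3(1-4\epsilon)(\lambda-\epsilon\Lambda). \tag{6}$$

*Proof:* We may assume that $\delta=\mu(\lambda-\epsilon\Lambda)$ is positive. With $V=G_+e^{-i\Theta}$, we have $G_\pm=Ve^{\pm i\Theta}$. Define
$$G_{\rm av}=\tfrac12(G_++G_-)=V\cos\Theta,\qquad \Delta=\tfrac12(G_+-G_-)=iV\sin\Theta. \tag{7}$$
By (2), $\|G_{\rm av}-G_0\|\le\epsilon$ and $|\sin\theta_a|\le\epsilon$.

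Add the two polar decompositions in (4), multiply by $G_{\rm av}^H$, and take the real parts of the diagonal entries in the basis $u_a$. This gives
$$(1-\sigma_a)\cos^2\theta_a=\mu\,\Re\big(u_a^HG_{\rm av}^HS_0u_a\big)\ge\delta .$$
Hence (5) implies
$$|\cos(\theta_a+\theta_b)|\le1-\delta,\qquad \delta\le2\sin^2\theta_a\le2\epsilon^2 . \tag{8}$$

Put $x_a=\sin2\theta_a$ and $g=(1-2\epsilon^2)\sqrt{\delta(2-\delta)}$. For all $a,b$,
$$|x_a+x_b|=2|\sin(\theta_a+\theta_b)|\cos(\theta_a-\theta_b)\ge2g. \tag{9}$$
In particular, $g\le|x_a|\le2\epsilon$.

From (4), $\mathcal I(Q)=\mu\mathcal I(G_-^HS_+)=-\mu\mathcal I(G_+^HS_-)$. Taking norms and traces, and using (3), we obtain
$$\sum_ax_a^2\le2\mu^2p^2,\qquad \Big|\sum_ax_a\Big|\le\mu\min_\pm J(G_\pm)\le2\mu^2p^2 . \tag{10}$$

Both (9) and (10) are unchanged if all $x_a$ are negated. We may therefore assume that an $x_a$ of smallest magnitude is negative. By (9), each $x_a$ is then either at most $-g$ or at least $3g$. Consequently,
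$$0\le\sum_a(x_a+g)(x_a-3g)\le2\mu^2p^2(1+4\epsilon)-3g^2p .$$
Finally, $g^2\ge2\delta(1-\epsilon^2)(1-2\epsilon^2)^2\ge2\delta(1-16\epsilon^2)$. Substitution gives (6). ∎

## IV. ATTRACTING CYCLES AT THE STATIONARY POINTS

The last proof indicates that an optimal oscillation has two eigenvalues in the ratio $3:-1$. We first solve the iteration with the signs prescribed. We then construct patterns for which the solution has those signs.

*Lemma 2:* For every $\gamma>0$ there is $h_0>0$, independent of the dimension, with the following property. Let $A,B$ be Hermitian with $\|A\|\le5/2$ and $\|B\|\le1/2$. Suppose that
$$(\alpha+\alpha')^2\ge8\|B\|+\gamma \tag{11}$$
for all eigenvalues $\alpha,\alpha'$ of $A$, including $\alpha=\alpha'$. Let $0<h\le h_0$ and $Z=ihA+h^2B$.

Then the algebra generated by $I,A,B$ contains a unitary $U$ such that $U-Z$ is invertible and
$$\mathcal M(U-Z)=U^H,\qquad \mathcal M(U^H-Z^H)=U,$$
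$$\|U-I\|\le3h,\qquad U=e^{ihA/2}+O(h^3).$$
The implied constant is absolute. The derivatives of both steps have norm at most $1-\gamma h^2/16$.

*Proof:* Take $h_0\le1/6$, so that $\|Z\|\le3h\le1/2$. On Hermitian matrices, consider the map
$$\Theta\mapsto\tfrac12\arcsin\mathcal I(e^{i\Theta}Z).$$
In the spectral norm, $\Theta\mapsto e^{i\Theta}$ is 1-Lipschitz. The power series of $\arcsin$ shows that it is 2-Lipschitz on the ball of radius $1/2$. The map is therefore a contraction. Iteration from zero gives a fixed point $\Theta$ in the stated algebra, with $\|\Theta\|\le3h$. Put $U=e^{i\Theta}$.

The fixed point equation first gives $\Theta=hA/2+O(h^2)$. Hence
$$UZ=ihA+h^2(B-A^2/2)+O(h^3).$$
Substituting again gives $\Theta=hA/2+O(h^3)$.

The same equation says that $\mathcal I(U^2)=\mathcal I(UZ)$. Thus $P=U(U-Z)$ is Hermitian, and
$$P=I-h^2B+O(h^3)\succ0$$
for small $h$. The required polar decompositions are
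$$U-Z=U^HP,\qquad U^H-Z^H=U(U^HPU).$$

In Lemma 1, the two steps have $Q=e^{\pm2i\Theta}$. Weyl's inequality and (11) bound the norm of either derivative by
$$\frac{\max_{a,b}|\cos(\theta_a+\theta_b)|}{\lambda_{\min}(P)}\le\frac{1-h^2\|B\|-\gamma h^2/8+O(h^3)}{1-h^2\|B\|-O(h^3)} .$$
This is at most $1-\gamma h^2/16$ when $h_0$ is small. ∎

Suppose now that $G_0$ is stationary and has a complementary pattern $E=iG_0K$ with $K$ Hermitian. We apply the lemma with
$$h=\mu\sqrt p,\quad A=\frac K{\sqrt p},\quad B=\frac M{\mu p},\quad G_+=G_0U,\quad G_-=G_0U^H. \tag{12}$$
Then $G_0Z=\mu(S_0+E)$ and $G_0Z^H=\mu(S_0-E)$. Thus $(G_+,G_-)$ is an attracting cycle of (1), and is $3h$-locked to $G_0$, provided that
$$\operatorname{sgn}G_\pm=S_0\pm E . \tag{13}$$

### A. Sign Patterns With Two Eigenvalues

We use the Steiner construction of [16], [17], with unitary matrices inserted in its blocks. If $r\equiv0,1\pmod4$, there is a system of four-point lines on $3r+1$ points in which every pair of points lies on exactly one line [18]. Each point lies on $r$ lines.

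Let $\Psi$ be an $r\times q$ matrix with entries in $\{\pm1,\pm i\}$ and $\Psi\Psi^H=qI$. Let $W_1,\dots,W_4$ be unitary matrices of a common order. At each point $x$, assign distinct rows $\psi_{L,x}$ of $\Psi$ to the lines $L$ through $x$. On each line $L$, assign the four unitary matrices to its four points, and denote them by $W_{L,x}$. Define a block matrix by
$$\Phi_{L,x}=\begin{cases}\psi_{L,x}\otimes W_{L,x},&x\in L,\\0,&x\notin L.\end{cases}$$

Orthogonality of the rows of $\Psi$ gives $\Phi\Phi^H=4qI$. Hence $\Phi^H\Phi$ has eigenvalues $4q$ and $0$. Its diagonal blocks are $\Psi^H\Psi\otimes I$. For $x\ne y$, its $(x,y)$ block is $\psi_{L,x}^H\psi_{L,y}\otimes W_{L,x}^HW_{L,y}$, where $L$ is the line through $x$ and $y$. We need two instances.

- *First pattern:* Let $r\equiv1\pmod4$ be prime, and take the scalars $W_1=\dots=W_4=1$. Paley [19] constructed a symmetric matrix of order $r+1$ with zero diagonal, other entries $\pm1$, and square $rI$. Add $iI$ to it and delete one row $\psi$ to obtain $\Psi$. Then $\Psi^H\Psi=(r+1)I-\psi^H\psi$. The Hermitian matrix
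$$C=\Phi^H\Phi-rI \tag{14}$$
has order $(3r+1)(r+1)$, zero diagonal, and other entries in $\{\pm1,\pm i\}$. Its eigenvalues are $3r+4$ and $-r$.

- *Second pattern:* Let $r-1\equiv3\pmod4$ be prime, and let $\Psi$ be a real Hadamard matrix of order $r$ [19]. There are four mutually unbiased bases $W_a$ of $\mathbb C^8$ with entries in $\{\pm1,\pm i\}/\sqrt8$ [20]. For $a\ne b$, each entry of $8W_a^HW_b$ is a Gaussian integer of modulus $\sqrt8$, and so is twice a complex sign. Put $\beta=4r$. The Hermitian matrix
$$K_0=4(\Phi^H\Phi-rI) \tag{15}$$
has order $8r(3r+1)$ and eigenvalues $3\beta$ and $-\beta$. It has zero diagonal blocks of order $8r$, and all its other entries are complex signs.

### B. Constant Magnitude Saddle Points

Let $k$ be a power of two, and let $H_k$ be a real Hadamard matrix of order $k$. For $p=nk$ with $n\ge2$, consider
$$G_0=I_n\otimes\frac{(1+i)H_k}{\sqrt{2k}} . \tag{16}$$
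This point belongs to the constant magnitude family of [1], with $M=\sqrt{2k}\,I$. Every output mixes $k$ sources with equal power.

The point (16) is a saddle. For small $t$, we have $J(e^{it}G_0)=J(G_0)\cos t$. On the other hand, rotating two rows from different blocks through the angle $t$ multiplies their cost by $\cos t+|\sin t|$.

*Theorem 3:* For every $\eta>0$ there are $r_0,c>0$ with the following property. Let $r\ge r_0$ be a prime with $r\equiv1\pmod4$, let $n=(3r+1)(r+1)$, and let $k$ be any power of two. Then the interval
$$(3+\eta)\frac{\sqrt{2k}}p\le\mu\le\frac c{\sqrt p} \tag{17}$$
is nonempty. For each $\mu$ in it, the algorithm has an attracting cycle that is $3\mu\sqrt p$-locked to the saddle (16). Both points of the cycle satisfy $N(G_\pm)\ge k$.

*Proof:* Put $K=\lambda C\otimes I_k$, where $\lambda=\sqrt{2k}$ and $C$ is given by (14). Then
$$E=iG_0K=i(1+i)\,C\otimes H_k$$
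is a complementary pattern.

In (12), $\|A\|\to\sqrt6$ as $r\to\infty$, and $\|B\|\le1/(3+\eta)$. The smallest squared sum of two eigenvalues of $A$ is $8r^2/n$, which tends to $8/3$. For large $r_0$, condition (11) therefore holds with $\gamma$ depending only on $\eta$. We take $c\le h_0$.

It remains to check (13). Since $C$ has two eigenvalues and $B$ is scalar,
$$U=(z_0I+z_1C)\otimes I_k$$
for some complex numbers $z_0,z_1$. At both eigenvalues $x$ of $C$, Lemma 2 gives $z_0+z_1x=1+i\mu\lambda x/2+O(h^2)$. The ratio $\mu\lambda r/h$ is bounded above and below by positive constants. Hence
$$z_0=1+O(h^2),\qquad z_1=\tfrac12i\mu\lambda\,(1+O(h)).$$
It follows that
$$G_\pm=(1+O(h^2))\,G_0\pm\tfrac12\mu\,(1+O(h))\,E,$$
where the factors in parentheses are complex scalars. The matrices $G_0$ and $E$ occupy disjoint sets of entries, and their nonzero entries have phases that are odd multiples of $\pi/4$. Thus (13) holds when $c$ is small.

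Unitarity gives $|z_0|,|z_1|\le1$. All entries of $G_\pm$ therefore have squared magnitude at most $1/k$, so $N(G_\pm)\ge k$. Finally, (17) is nonempty once $(3+\eta)\sqrt{2/n}\le c$. ∎

At the left end of (17), the distance from the cycle to the saddle is $O(\sqrt{k/p})$. Conversely, Theorem 2 shows that every $\epsilon$-locked cycle is unstable when $\mu p<3(1-5\epsilon)\sqrt{2k}$. The constant 3 is therefore exact in the limit $p/k\to\infty$.

At the same step size, $k=\mu^2p^2/(2(3+\eta)^2)$. The bound on the number of mixed sources in Theorem 1(b) is thus attained up to a constant factor.

### C. Perfect Separators and Householder Saddle Points

The Householder points of [1] have the form $I-2vv^H$. The unit vector $v$ has $m$ nonzero entries of equal magnitude, with phase differences that are multiples of $\pi/2$. For $3\le m<p$, these points are saddles [1, Theorem 2]. The cost does not distinguish even $m$ from odd $m$ in this classification, but the algorithm does.

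*Theorem 4:* Fix $\tau>0$ and $m\ge3$.

- *Perfect separators:* If $\tau>3$, then for all sufficiently large $p$, the algorithm with $\mu=\tau/p$ has an attracting cycle that is $3\tau/\sqrt p$-locked to any given perfect separator.
- *Even $m$:* If $\tau>3(m-2)$, the same conclusion holds for any Householder point with $m$ nonzero entries in $v$.
- *Odd $m$:* There is $\epsilon=\epsilon(m,\tau)>0$ such that, for all $p\ge m$ and $0<\mu\le\tau/p$, every cycle that is $\epsilon$-locked to such a Householder point is unstable.

*Proof:* See the Appendix.

For large $p$, Theorems 2 and 4 show that small locked cycles around a perfect separator become attracting at $\mu p\approx3$. Just above $\mu p=6$, there are already attracting cycles around the Householder saddles with $m=4$.

## V. CONCLUSION

For equal source ranges, a constant step size and an ideal data window, the saddle classification of [1] cannot be strengthened to a guarantee that almost every trajectory leaves the neighborhood of a saddle at step sizes of order $1/p$ with a sufficiently large constant. This failure occurs even though the neglected terms average to zero and the oscillation vanishes as $p$ grows. For small locked cycles, we obtained the exact asymptotic threshold at perfect separators and at the saddles of Theorem 3.

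For arbitrary cycles, the first value of $\mu p$ that permits attraction is located only between $2/5$ and $3+o(1)$. For small locked cycles at even Householder points, the constant lies between $3$ and $3(m-2)$. The basins constructed here are open, but we have not estimated the probability of reaching them from a random initial point. The results do not concern step sizes that decrease to zero during the iteration.

## APPENDIX

*Proof of Theorem 4:* The map (1) commutes with left and right multiplication by perfect separators. We may therefore assume that
$$G_0=H\oplus I_{p-m},\qquad H=I_m-\tfrac2m\mathbf 1\mathbf 1^T .$$
We include the perfect separator $G_0=I$ by allowing $m=0$. For $m\ge3$, we have $\operatorname{sgn}H=2I-\mathbf 1\mathbf 1^T$, so the eigenvalues of $M$ belong to $\{1,2,m-2\}$. Thus $\lambda\ge1$ in all cases, $\Lambda=1$ for $m=0$, and $\Lambda=m-2$ for $m\ge4$. Implied constants below may depend on $m$ and $\tau$.

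**Case 1: $m=0$, or $m\ge4$ is even.** We will construct a Hermitian $K$ such that $E=iG_0K$ is a complementary pattern and
$$\|(K-3\beta I)(K+\beta I)\|=o(p),\qquad 3\beta^2=(2+o(1))p . \tag{18}$$

We first show that this suffices. By (18), the spectrum of $K$ lies within $o(\sqrt p)$ of $\{3\beta,-\beta\}$. In (12), we then have $\|A\|\le\sqrt6+o(1)$ and $(\alpha+\alpha')^2\ge8/3-o(1)$. Also $\|B\|=\Lambda/\tau<1/3$ and $h=\tau/\sqrt p$. Lemma 2 applies for large $p$ and gives
$$G_\pm=G_0\Big(I\pm\frac{i\mu}2K-\frac{\mu^2}8K^2\Big)+O(p^{-3/2}).$$
Substitute $K^2=2\beta K+3\beta^2I+o(p)$. Since $G_0K=-iE$ has bounded entries, we obtain
$$G_\pm=\big(1-\tfrac38\mu^2\beta^2\big)G_0\pm\tfrac12\mu E+o(\mu)\quad\text{entrywise}.$$
This proves (13).

To construct $K$, we border the matrix (15) and round the result. Hermitian perturbations of norm $o(\sqrt p)$ preserve (18).

*Step 1: The border.* For large $x$, the interval $[x-x/\log^6x,\,x]$ contains a prime congruent to 3 modulo 4. This follows from the prime number theorem for progressions with its classical error term [21]. We can therefore choose $K_0$ in (15) with order $n$ such that
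$$m<\ell:=p-n=O(p/\log^6p).$$
Then $3\beta^2=2(n-8r)=(2+o(1))p$.

For $m\ge4$, form a list of vectors $\xi\in\{\pm1\}^m$. Include each vector with zero sum $m-1$ times, and include $\mathbf 1$ exactly $\binom m{m/2}$ times. Over the zero sum vectors, the product of two distinct entries has mean $-1/(m-1)$. The mean of $\xi\xi^T$ over the whole list is therefore $I_m$. Cycling through the list gives vectors $\xi_1,\dots,\xi_n$ with
$$H\xi_j=\pm\xi_j,\qquad \sum_j\xi_j\xi_j^T=nI_m+O(1).$$

Let $R$ be the random $\ell\times n$ matrix whose $j$th column begins with $\zeta_j\xi_j$. The $\zeta_j$ and all entries in the remaining rows are independent uniform complex signs. For $m=0$, only the latter rows are present. Put $\hat K=K_0/(\sqrt3\beta)$. Since $\hat K$ has zero diagonal,
$$\mathbb E\,RR^H=2nI+O(1),\qquad \mathbb E\,R\hat KR^H=0,\qquad \mathbb E\,R^HR=2\ell I .$$
Define
$$Y_1=\frac{R^H}{\sqrt3\beta},\qquad Y_2=\hat KY_1,$$
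$$T=\beta\big(2Y_1Y_1^H-\sqrt3(Y_1Y_2^H+Y_2Y_1^H)-3Y_2Y_2^H\big).$$
The last of the three expectations shows that $\|\mathbb ET\|=O(\ell/\beta)=o(\sqrt p)$.

*Step 2: Concentration.* We use the following consequence of the Hanson–Wright inequality [22]. Consider a real quadratic form in independent uniform signs, whose matrix has norm $O(1)$ and rank $O(d)$. It deviates from its mean by more than $s$ with probability at most $2\exp(-c\min(s^2/d,s))$, for a constant $c>0$.

The matrix $R$ is a real linear function of independent signs. This function has norm $O(1)$ when $R$ is measured in the Frobenius norm.

For a unit vector $u\in\mathbb C^\ell$, apply the inequality to $u^HRR^Hu$ and $u^HR\hat KR^Hu$, with $d=p$ and $s=p/\log p$. The failure probability is $O(\exp(-cp/\log^2p))$. The unit sphere has a $1/4$-net of at most $9^{2\ell}$ points, and the norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net. Hence, with probability tending to one,
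$$Y_1^HY_1=I+o(1),\qquad Y_1^HY_2=o(1),\qquad Y_2^HY_2=I+o(1). \tag{19}$$
The third relation follows from the first two and $\hat K^2=I+(2/\sqrt3)\hat K$.

Each entry of $\beta T$ is a sum of four forms $x^HR^HRy$, where $x,y$ are deterministic vectors of bounded norm. Apply the inequality to its real and imaginary parts, with $d=\ell$ and $s=\beta\rho$, where $\rho=1/\log^2p$. Each failure probability is $O(\exp(-c\log^2p))$. We can therefore fix $R$ so that (19) holds and every coordinate of $T-\mathbb ET$ has magnitude at most $\rho$.

*Step 3: The spectrum.* Consider
$$K_1=\begin{bmatrix}0&R\\R^H&K_0+T\end{bmatrix},\qquad Y=\begin{bmatrix}I_\ell&0&0\\0&Y_1&Y_2\end{bmatrix}.$$
We have $K_0Y_1=\sqrt3\beta Y_2$ and $K_0Y_2=\sqrt3\beta Y_1+2\beta Y_2$. The orthogonal complement of the range of $Y$ is therefore invariant under $K_1$, and $K_1$ acts there as $K_0$ does.

By (19), $Y^HY=I+o(1)$, $\|K_1\|=O(\beta)$, and
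$$K_1Y=\beta Y(\Gamma\otimes I_\ell)+o(\beta),\qquad \Gamma=\begin{bmatrix}0&\sqrt3&0\\\sqrt3&2&0\\0&0&-1\end{bmatrix}.$$
Since $(\Gamma-3I)(\Gamma+I)=0$, the matrix $K_1$ satisfies (18).

*Step 4: Rounding.* We make three changes to $K_1$, keeping it Hermitian.

- Replace the lower right block by $(K_0+T-\mathbb ET)/(1+\rho)$. This change has norm $o(\sqrt p)$. All coordinates of that block now lie in $[-1,1]$.
- In the upper left zero block, set the leading $m\times m$ submatrix to $\mathbf 1\mathbf 1^T$. Set the other entries of its first $m$ rows to $1+i$. This change has norm $O(\sqrt\ell)=o(\sqrt p)$.
- In the principal submatrix with indices greater than $m$, round each diagonal entry and each coordinate above the diagonal to $\pm1$. Do so independently and without bias.

In the last change, a coordinate arising from a nonzero entry of $K_0$ has variance $O(\rho)$. The sum of the variances in any row is therefore at most
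$$\nu=O(\rho p+r+\ell)=O(p/\log^2p).$$
The rounding error is a sum of independent centered Hermitian matrices of norm at most 2. The sum of their expected squares is diagonal, with norm at most $\nu$. By the matrix Bernstein inequality [23], the norm of the error exceeds $s$ with probability at most
$$2p\exp\big(-s^2/(2\nu+4s/3)\big).$$
This tends to zero for $s=\sqrt p/\log^{1/4}p$. Hence some outcome $K$ satisfies (18).

It remains to check $E=iG_0K$. Its rows below the $m$th have $\pm i$ on the diagonal and complex signs elsewhere. Its leading $m\times m$ block is $-i\mathbf 1\mathbf 1^T$. The other entries of its first $m$ rows are complex signs, because $H\xi_j=\pm\xi_j$ and $H\mathbf 1=-\mathbf 1$. Thus $E$ is a complementary pattern, which completes Case 1.

**Case 2: $m\ge3$ is odd.** Suppose that $\mu\le\tau/p$ and that an $\epsilon$-locked cycle is not unstable. We take $\epsilon\le\min(1/4,1/(2\Lambda))$ and use the notation of (4) and (7). Then $\delta\ge\mu/2$, and (8) gives
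$$|\tan\theta_a+\tan\theta_b|\ge\sqrt{\mu/2},\qquad \tfrac12\sqrt\mu\le|\sin\theta_a|\le\epsilon. \tag{20}$$

*Step 1: The oscillation follows the pattern.* Put $P=(P_++P_-)/2$ and $D=(P_+-P_-)/2$. The sum and difference of the polar decompositions in (4) give
$$P=I+i(\tan\Theta)D-\mu X,\qquad \mu V^HE=i(\sin\Theta)(I+P)-(\cos\Theta)D, \tag{21}$$
where $X=(\cos\Theta)^{-2}G_{\rm av}^HS_0=M+O(\epsilon)$. Since $P$ and $D$ are Hermitian,
$$i\big((\tan\Theta)D+D\tan\Theta\big)=\mu(X-X^H)=O(\epsilon\mu).$$

If the spectra of Hermitian matrices $A_1,A_2$ are at distance $d>0$, then $\|D\|\le(\pi/2d)\|A_1D-DA_2\|$ [24, Section VII.2]. Together with (20), this gives $D=O(\epsilon\sqrt\mu)$. Equations (21) now yield $P=I+O(\sqrt\mu)$ and
$$\mu E=2\Delta+O(\epsilon\sqrt\mu). \tag{22}$$

If a unit vector $u$ is supported on the first $m$ indices, then $\|Eu\|,\|E^Hu\|\le\sqrt{2mp}$. Since $\mu p\le\tau$, it follows that
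$$\|\Delta u\|,\ \|\Delta^Hu\|=O(\sqrt\mu). \tag{23}$$

*Step 2: The pattern is almost tangent at $G_0$.* By (7), $G_{\rm av}^H\Delta$ is skew-Hermitian. For a standard basis vector $e_a$ with $a\le m$, we therefore have
$$(G_0^H\Delta+\Delta^HG_0)e_a=-(G_{\rm av}-G_0)^H\Delta e_a-\Delta^H(G_{\rm av}-G_0)e_a .$$
The first term on the right is $O(\epsilon\sqrt\mu)$ by (23).

For the second term, write $(G_{\rm av}-G_0)e_a=w_1+w_2$, where $w_1$ contains the first $m$ entries. Since $\|w_1\|\le\epsilon$, (23) gives $\Delta^Hw_1=O(\epsilon\sqrt\mu)$. At the coordinates belonging to $w_2$, the matrix $G_0$ vanishes, and $G_+$ and $G_-$ have opposite signs. Their half sum is thus smaller in magnitude than their half difference, so $\|w_2\|\le\|\Delta e_a\|=O(\sqrt\mu)$. As $\|\Delta\|\le\epsilon$, we also get $\Delta^Hw_2=O(\epsilon\sqrt\mu)$.

Combining these bounds with (22) gives
$$\|(G_0^HE+E^HG_0)e_a\|=O(\epsilon/\sqrt\mu),\qquad a\le m. \tag{24}$$

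*Step 3: Parity.* For $j>m$, define the complex sign vectors $x_j=(E_{ja})_{a\le m}$ and $y_j=(\overline{E_{aj}})_{a\le m}$. Since $H$ is real, symmetric and orthogonal, the rows $j>m$ in (24) give
$$\sum_{j>m}\|Hx_j+y_j\|^2=O(\epsilon^2/\mu). \tag{25}$$

Let $x\in\{\pm1\}^m$ be nonconstant. Its sum is nonzero because $m$ is odd. Thus $Hx$ is obtained by adding the same nonzero number to entries equal to $1$ and to entries equal to $-1$. It cannot belong to $\{\pm1\}^m$.

Apply this observation to real and imaginary parts. There are only finitely many complex sign vectors of length $m$. Hence each term in (25) is bounded below by a positive constant depending on $m$, unless $x_j$ is a multiple of $\mathbf 1$. All but $O(\epsilon^2/\mu)$ of the vectors $x_j$ are therefore multiples of $\mathbf 1$.

For $u=(e_1-e_2)/\sqrt2$, this implies $\|Eu\|=O(1+\epsilon/\sqrt\mu)$. By (22) and the bound $\sqrt\mu\le2\epsilon$ from (20),
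$$\|\Delta u\|=O(\mu+\epsilon\sqrt\mu)=O(\epsilon\sqrt\mu).$$
On the other hand, (7) and (20) give $\|\Delta u\|\ge\sqrt\mu/2$. These bounds contradict each other when $\epsilon$ is sufficiently small in terms of $m$ and $\tau$. ∎
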